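# Combining Deeply Nested Predictive Scores without Labeled Data: The Exact Sample Size Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive scores are often derived from shared latent models, which are themselves derived from earlier ones. This paper determines how many unlabeled samples are needed to combine $M$ such scores when their genealogy and orientations are unknown. We iterate the structured unsupervised ensemble learning (SUEL) model, so that each latent model has $d$ children and correlation $\rho$ with each of them. As the depth grows, the optimal ensemble beats chance exactly when $\lambda=d\rho^2>1$. We show that there is a second transition at $d\rho^4=1$. Above it, any diverging number of samples gives the optimal error. Below it, there is a sharp threshold at

$$N^*=\frac{2\log M}{\log\frac{d-1}{d-\lambda}-\frac{\log\lambda}{d-1}}.$$

With $(1+\epsilon)N^*$ unlabeled samples, the optimal error is attained. With $(1-\epsilon)N^*$ samples, no method asymptotically beats a coin flip, even if every sample is labeled. Conditionally independent predictors with the same individual accuracies require polynomially many samples, so dependence can reduce the sample size exponentially.

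## 1. Introduction

Combining many weak predictors is a standard way to obtain an accurate one. In risk gene discovery, for example, many ranking scores are available but few genes have verified labels. Such scores share data and methods, and newer scores are often built from older ones. Their orientations may also be unknown, since a large value can be evidence for either class. It is therefore important to know how much data is needed to weight them correctly.

Unsupervised ensemble learning began with conditionally independent predictors (Dawid & Skene, 1979; Parisi et al., 2014). Jaffe et al. (2016) added a layer of latent variables, and Varma et al. (2019) bounded the sample size needed to learn a dependency graph. The SUEL model of Afshar et al. (2024) treats continuous scores as linear perturbations of Gaussian latent models, and its authors suggest latent trees as an extension. These works treat dependence as a complication to be corrected. They do not ask whether it can make the weights easier to learn.

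The closest results come from phylogenetics. Above the bound $d\rho^2=1$ of Kesten and Stigum (1966), discrete trees can be reconstructed from $O(\log M)$ samples (Mossel, 2004; Daskalakis et al., 2011). Gaussian trees with unknown edge weights can be reconstructed from $O(\log^2M)$ samples (Mossel et al., 2013). The root has also been studied when the leaves are unordered (Mossel & Peres, 2003; Koehler & Mossel, 2022). Mossel (2016) allowed unknown relabelings along the edges of a discrete tree, showed that $O(\log M)$ samples suffice, and conjectured that a restricted class of "shallow" algorithms fails under the analogue of $d\rho^4<1$. That conjecture concerns a different model and task, but it anticipates the exponent found here. Thresholds that equate an information quantity with $\log M$ are known for matching shuffled databases of independent records (Dai et al., 2019; Wang & Hu, 2026).

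These results do not determine the cost of combining. Lower bounds for tree reconstruction do not apply, because a good ensemble need not identify the tree. The known upper bounds reconstruct the tree exactly and do not give the best constant. The contributions of this paper are as follows:

- We find the exact threshold for combining when $d\rho^4<1<d\rho^2$. Across it, the best achievable error drops from $1/2$ to the Bayes error.
- We prove the lower bound for all methods, including supervised ones, so labels do not move the threshold.
- We show that the threshold vanishes discontinuously once $d\rho^4>1$.

Section 2 presents the model, the theorem and the algorithms. Section 3 evaluates the threshold in examples, and Section 4 concludes. All proofs appear in the Supplemental materials.

## 2. Materials and methods

### 2.1 Problem setup

The outcome $y$ is uniform on $\{-1,1\}$, and the predictors give a score vector $f\in\mathbb R^M$. From independent vectors $f^1,\dots,f^N$ we choose weights $\hat w$ and classify a new sample by $\operatorname{sign}\langle\hat w,f\rangle$. Unlabeled data cannot name the two classes, so the error of $\hat w$ means the smaller of the errors of $\hat w$ and $-\hat w$.

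### 2.2 The nested latent model

Take a complete $d$-ary tree with $L$ generations and $M=d^L$ leaves. The *depth* of a node is its distance from the root, and its *height* is its distance from the leaves. Let

$$h_{\rm root}=y,\qquad h_v=\rho\,h_{{\rm parent}(v)}+\sqrt{1-\rho^2}\,\varepsilon_v,\qquad f_i=s_i\,h_{\pi(i)},\tag{1}$$

where the $\varepsilon_v$ are independent standard normal variables. The bijection $\pi$ from predictors to leaves and the orientations $s\in\{-1,1\}^M$ are unknown. For $L=2$ this is a SUEL model with $d$ latent models.

We encode $(\pi,s)$ by the *hierarchy* $T=(x_v)$, where $x_v(i)=s_i$ if predictor $i$ lies below $v$, and $x_v(i)=0$ otherwise. A random hierarchy has $(\pi,s)$ uniform.

Throughout, $d\ge2$, $\rho\in(0,1)$ and $\epsilon\in(0,1)$ are fixed, $\lambda=d\rho^2>1$, and $L\to\infty$. Constants $c,C>0$ may depend on the fixed parameters.

### 2.3 Properties of the model

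Let $R$ be the covariance matrix of $f$, and put

$$\Lambda_j=\lambda^j+(1-\rho^2)\sum_{i=0}^{j-1}\lambda^i,\qquad \sigma_j^2=d^j\Lambda_j .$$

The *score* of a node $v$ of height $j$ is $Z_v=\langle x_v,f\rangle/\sigma_j$.

***Property 1*** – *Each $Z_v$ has variance one. Siblings of height $j$ have correlation $r_j=\rho^2\lambda^j/\Lambda_j$, which decreases to $r_*=(\lambda-1)/(d-1)$. The leading eigenpair of $R$ is $(\Lambda_L,s)$, and all other eigenvalues are at most $\Lambda_L/\lambda$. The optimal weights are $s$, and their error tends to*

$$e_*=\Phi\Big(-\sqrt{(\lambda-1)/(1-\rho^2)}\Big).$$

Each predictor has correlation $s_i\rho^L$ with the outcome, so ranking and combining both amount to learning $s$. Without dependence this is expensive.

***Property 2*** – *Suppose instead that $f_i=s_i(\rho^Ly+\sqrt{1-\rho^{2L}}\,\varepsilon_i)$ with $s$ uniform. Every classifier trained on $o((d\rho^4)^{-L})$ labeled samples has error tending to $1/2$.*

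The *total correlation* of several variables is the Kullback–Leibler divergence of their joint law from the product of their marginals. For $e$ standard normal variables with common correlation $r$, it equals

$$\mathrm{TC}_e(r)=-\tfrac12\log\big[(1-r)^{e-1}(1+(e-1)r)\big].$$

Put $J(r)=\mathrm{TC}_d(r)/(d-1)$, which increases with $r$. Since $\log(1+x)/x$ decreases,

$$\mathrm{TC}_e(r)\le(e-1)J(r)\qquad(1\le e\le d).\tag{2}$$

### 2.4 The sample size threshold

Let $J_*=J(r_*)$ and $N^*=(\log M)/J_*$. This is the quantity displayed in the abstract.

***Theorem 1***

*(a) If $N\le(1-\epsilon)N^*$, every classifier trained on $N$ labeled samples has error at least $\frac12-(d\rho^4)^{L/2}M^{o(1)}$, averaged over a random hierarchy. This tends to $1/2$ when $d\rho^4<1$.*

*(b) If $N\ge(1+\epsilon)N^*$, then for every hierarchy the error of Algorithm 1, which uses no labels, tends to $e_*$ in probability.*

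*(c) If $d\rho^4>1$, the same holds for Algorithm 2 whenever $N\to\infty$, however slowly.*

### 2.5 Bounding the accuracy below the threshold

Just below $N^*$, a polynomially small fraction of sibling groups can still be recognized, and a fraction of that order could carry the outcome. A single information bound is therefore not enough. We prove a contraction that can be iterated.

In this subsection $N\le(1-\epsilon)N^*$. Fix the training labels, and replace the new label by a number $\tau\in[-1,1]$. Let $H_v\in\mathbb R^n$, with $n=N+1$, collect the values of $h_v$ on all samples. The bounds below are uniform in the labels and in $\tau$.

***Definition 1*** – *An odd field at depth $\ell$ is a vector $(g_v)$, indexed by the nodes of that depth, which is a function of their rows $H_v$ and commutes with permutations and sign changes of these rows. Let $\mathsf P_\ell$ be the orthogonal projection onto odd fields for the norm $\|g\|^2=E\sum_vg_v^2$. Put $A_\ell=\|\mathsf P_\ell\mathbf 1\|$.*

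Thus $A_\ell$ measures how well the orientations at depth $\ell$ could be guessed from shuffled rows.

***Lemma 1*** – *Every classifier has average error at least $\frac12-C\rho^L\sup A_{L-1}$, where the supremum is over the labels and $\tau$.*

***Lemma 2*** – *There are constants $j_1$ and $c>0$ with the following property. Grow $K\ge M^{1-\epsilon/8}$ trees of height $j_1$ from independent $N(0,I_n)$ roots. Observe the roots, and observe all leaves in random order with random signs. If $x_1$ is the signed indicator of the leaves of the first tree, then $E\,|E[x_1\mid\text{observations}]|^2\le M^{-c}$.*

***Lemma 3*** – *There is $c>0$ such that, for every fixed $\delta>0$, $a=\lfloor\delta L\rfloor$ and $(1-\epsilon/10)L\le\ell\le L-a-j_1$,*

$$A_{\ell+a+j_1}\le M^{\delta+o(1)}\big(\lambda^{L/2}+M^{-c}A_\ell\big).$$

### 2.6 Estimating the weights by posterior sampling

Just above $N^*$, an estimated hierarchy may contain mistakes. They depend on the data, so even a few could bias the scores of higher nodes. Fresh samples at each generation would cost too much. We show that one extra sample, used in a leave-one-out argument, controls the bias for many generations.

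Let $T'=(x'_w)$ be drawn from the posterior of a random hierarchy given $n$ unlabeled samples, where $(1+\epsilon/2)N^*\le n\le(1+\epsilon)N^*$. For a constant integer $F\geq1$, put

$$b=\lceil(\log L)^2\rceil,\qquad k=(F+1)(b+1),\qquad \eta=d^{-b/2}.$$

***Definition 2*** – *A node $w$ of $T'$ of height $i$ is matched if, for some true node $v$ of height $i$, one of $\pm x_v$ agrees with $x'_w$ on all but at most $d^{i-1}/4$ of the nonzero coordinates of $x'_w$. That vector is the match of $w$.*

*We say that $T'$ tracks $T$ up to height $j$ if each node of $T'$ of height at most $j$ has at most $F$ unmatched nodes within $k$ generations below it, itself included.*

*The pair is stable up to height $j$ if, for all nodes $w,v$ of a common height $i\le j$, the inequality $\|x'_w\mp x_v\|_1\le\eta d^i$ implies $|\langle x'_w\mp x_v,f^t\rangle|\le\sqrt\eta\,L\sigma_i$ for every $t\le n$.*

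***Lemma 4*** – *For a sufficiently large constant $F$, outside an event of probability $3M^{-2}$, stability up to height $j$ implies tracking up to height $j+\lfloor b/4\rfloor$.*

***Lemma 5*** – *If tracking up to height $j$ fails with probability at most $p$ for $n-1$ samples, then stability up to height $j$ fails with probability at most $n(p+M^{-2})$ for $n$ samples.*

**Algorithm 1: Combining by posterior sampling**

**Input:** $N\ge(1+\epsilon)N^*$ score vectors, and $d,\rho,\epsilon$.

1. Set $n=\lceil(1+\epsilon/2)N^*\rceil+\lceil L/\lfloor b/4\rfloor\rceil$, and draw $T'$ from the posterior given the first $n$ samples.
2. Set $a=\lfloor\frac12\log_dL\rfloor$, and form all sums $\sum_w\pm x'_w$ over the nodes of depth $a$.
3. Choose the sum $\hat w$ that maximizes $\sum_{t>n}\langle\hat w,f^t\rangle^2$.

**Output:** The ensemble score $\langle\hat w,f\rangle$.

### 2.7 Estimating the weights by power iteration

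When $d\rho^4>1$, we have $\operatorname{tr}R^2=O(\Lambda_L^2)$. A noisy power method (see Hardt & Price, 2014) then finds the weights without estimating the hierarchy.

**Algorithm 2: Combining by power iteration**

**Input:** $N$ score vectors.

1. Set $\hat w=f^1$. Divide the other samples into $B=\lfloor N^{1/3}\rfloor$ equal batches, discarding any remainder.
2. For each batch in turn, replace $\hat w$ by the batch average of $\langle\hat w,f^t\rangle f^t$.

**Output:** The ensemble score $\langle\hat w,f\rangle$.

## 3. Numerical illustration

Table 1 evaluates the asymptotic formulas; it does not report simulations. The last column is the lower bound of Property 2.

Table 1. Limiting errors and sample sizes.

| $d$ | $\rho^2$ | $d\rho^4$ | $e_*$ | Threshold $N^*$ | Independent predictors |
|---|---|---|---|---|---|
| 2 | 0.6 | 0.72 | 0.240 | $49.0\log M$ | $M^{0.47}$ |
| 3 | 0.5 | 0.75 | 0.159 | $23.5\log M$ | $M^{0.26}$ |
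| 10 | 0.2 | 0.40 | 0.132 | $49.1\log M$ | $M^{0.40}$ |

For $d=2$, the threshold approaches about $10.6\log M$ as $\rho^2$ increases to $2^{-1/2}$. For every larger $\rho^2$, the required sample size no longer grows with $M$.

## 4. Conclusion

For deeply nested predictors with $d\rho^4<1<d\rho^2$, combining becomes possible at $(\log M)/J_*$ samples to first order, and labels do not lower this number. Dependence supplies the information that makes so few samples sufficient.

Three questions remain open. Algorithm 1 samples a posterior, and we have not shown that the sharp constant is attainable in polynomial time. The lower bound is uninformative on the boundary $d\rho^4=1$. Finally, the model has balanced classes, a regular tree and a common edge correlation, and we do not know the threshold for heterogeneous hierarchies.

## Supplemental materials

### S1. Covariance estimates

**Proof of Property 1.** Expanding (1) gives

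$$R=\sum_{j=0}^Lc_j\sum_{v\text{ of height }j}x_vx_v^T,\qquad c_j=\rho^{2j}(1-\rho^2)\ \ (j<L),\quad c_L=\rho^{2L}.\tag{3}$$

This yields the variances and sibling correlations. The inner sums are $d^j$ times nested orthogonal projections. Hence, apart from $\Lambda_L$, the eigenvalues are $(1-\rho^2)\sum_{i\le j}\lambda^i$ for $j<L$, with multiplicities below $d^{L-j}$. The largest of them is $\Lambda_L-\lambda^L\le\lambda^L/(\lambda-1)$, which gives the gap.

The class means are $\pm\rho^Ls$, and $s$ is an eigenvector of the conditional covariance. So $s$ is the Bayes weight vector. Its squared signal-to-noise ratio is $\lambda^L/(\Lambda_L-\lambda^L)$, which tends to $(\lambda-1)/(1-\rho^2)$. (For $\lambda\le1$ it tends to zero.) ∎

Write $\|w\|_R^2=w^TRw$. The score $Z_{\rm root}$ has a bounded density, so:

(★) If a multiple of $\hat w$ is within $o(\sigma_L)$ of $s$ in $\|\cdot\|_R$, the error of $\hat w$ tends to $e_*$.

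**Proof of Property 2.** Rescale the noise to unit variance and put $\mu=\rho^L/\sqrt{1-\rho^{2L}}$. Given the labeled data, the $s_i$ are independent with means $m_i$, and Pinsker's inequality gives $Em_i^2\le N\mu^2$. Given also the new label, the new scores are independent with densities $p(z)(1+ym_i\tanh\mu z)$, where $p$ is the equal mixture of $N(\pm\mu,1)$. The expected squared Hellinger distance between the two classes is therefore at most $CMN\mu^4\to0$. ∎

Put $\gamma=\log_d\lambda\in(0,1)$. Then $\sigma_j^2\asymp d^{j(1+\gamma)}$ and $\sigma_{j+1}^2\ge d\sigma_j^2$. Any $m$ entries in a row of $R$ have absolute sum at most $Cm^\gamma$, so

$$\sum_{i,l}|x(i)R_{il}x'(l)|\le C\|x\|_1\|x'\|_\infty|\operatorname{supp}x'|^\gamma.\tag{4}$$

True nodes satisfy $|\operatorname{Cov}(Z_u,Z_v)|\le C\rho^{\operatorname{dist}(u,v)}$. This follows from (4) for nested nodes and from the Markov property otherwise.

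***Property 3*** – *Fix any hierarchy $T'$, and let $f$ be generated by $T$.*

*(i) The score of an unmatched node of $T'$ has variance at most $1-c_0$, for a constant $c_0>0$.*

*(ii) The scores of $m$ distinct nodes of $T'$ have a covariance matrix of norm at most $C_0m^{(1+\gamma)/2}$.*

*(iii) Let $(U_i)_{i\le m}$ and $(V_i)_{i\le m}$ be linear functions of $f$ with variances at most one. Suppose that each family has covariance norm at most $2C_0m^{(1+\gamma)/2}$. For $\zeta\le1$, the probability that every $n$-sample average of $U_iV_i$ deviates from its mean by at least $\zeta$ is at most $2^{m+1}\exp(-c\zeta^2nm^{(1-\gamma)/2})$.*

**Proof.** (i) For a node $w$ of height $j$,

$$\sum_{v\text{ of height }i}\langle x'_w,x_v\rangle^2\le d^j\max_v|\langle x'_w,x_v\rangle|\le d^j\min(d^i,d^j),$$

with equality for true nodes. If $w$ is unmatched, the term $i=j$ of (3) loses at least $c_jd^{2j}/(4d)\asymp\sigma_j^2$.

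(ii) Fix a node of height $j$. The chosen nodes of height $i$ have disjoint supports. Applying (4) in both orders bounds the sum of their absolute covariances with the fixed node by $C\min(m^\gamma\rho^{i-j},m\rho^{j-i})$. Summing over $i$ bounds each row sum by $C_0m^{(1+\gamma)/2}$.

(iii) For independent centered coordinates $X$ with bounded sub-Gaussian norms, the Hanson–Wright inequality (Rudelson & Vershynin, 2013) states that

$$P(|X^TQX-EX^TQX|\ge t)\le2\exp\big(-c\min(t^2/\|Q\|_F^2,\ t/\|Q\|)\big).$$

For each of the $2^m$ choices of signs, apply it to $\sum_i\pm U_iV_i$ summed over the samples, as a quadratic form in the labels and noises. Take $t=nm\zeta$. With $\Theta=2C_0m^{(1+\gamma)/2}$, we have $\|Q\|\le\Theta$ and $\|Q\|_F^2\le nm\Theta$. ∎

### S2. The lower bound

Let $\mathcal F_\ell$ be generated by the rows of depth at most $\ell$.

**Proof of Lemma 1.** Averaging a classifier over $(\pi,s)$ gives a function $G\in[-1,1]$ of the leaf rows that is invariant under signed permutations. The function $E[G\mid\mathcal F_{L-1}]$ has the same invariance in the rows of depth $L-1$. Its derivatives $g_v$ in the last coordinates of these rows therefore form an odd field.

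The children of a node carry Fisher information $\lambda/(1-\rho^2)$ about that coordinate, independently over nodes. By Cauchy–Schwarz, $\sum g_v^2\le\lambda/(1-\rho^2)$. Thus

$$\Big|\frac{d}{d\tau}EG\Big|=\rho^{L-1}\Big|E\sum_vg_v\Big|\le C\rho^LA_{L-1}.$$

Given the training labels, the error is $\frac12-\frac14(E_{\tau=1}G-E_{\tau=-1}G)$. ∎

**Proof of Lemma 2.**

*Step 1: total correlations.* Call the leaves below a node of height $j_0$ a *block*. The *items* of a tree are its blocks and its root. Let $\mathrm{TC}(A)$ be the total correlation, for one sample, of a set $A$ of items.

If $A$ contains only blocks, $\mathrm{TC}(A)$ is the sum, over nodes above the blocks, of the total correlation between the parts of $A$ lying under different children. Suppose that $e$ children of height $j$ are occupied. Enlarging the parts to full subtrees can only increase this term. It then equals $\mathrm{TC}_e(r_j)$, because a subtree depends on the outside only through its sum. The numbers $e-1$ add up to $|A|-1$, so (2) gives $\mathrm{TC}(A)\le(|A|-1)J(r_{j_0})$.

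Adding the root adds at most $|A|d^{j_0}\rho^{2j_1}/(2(1-\rho^2))$, since the conditional covariance of the leaves dominates $(1-\rho^2)I$. Choose $j_0$ large, and then $j_1$. For large $M$, every nonempty set of items then satisfies

$$n\,\mathrm{TC}(A)\le(1-\epsilon/2)(|A|-1)\log M.\tag{5}$$

*Step 2: reduction to a divergence.* Reveal the blocks, their internal order and relative signs, and the position of each block within its tree. What remains is one shuffled list of $K$ blocks for each position, with an unknown sign on each block.

Let $X$ consist of the roots and these lists, correctly oriented. Let $\Delta_K$ be the divergence of $X$ from the law under which all items are independent. That law is invariant under sign changes, so the mutual information between the block signs and the data is at most $\Delta_K$. Pinsker's inequality and the independence of the signs give

$$E\Big|E\Big[\sum_vx_v\ \Big|\ \text{observations}\Big]\Big|^2\le2d^{j_0}\Delta_K,$$

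where the sum is over the trees. Cross terms on the left vanish, because negating a tree and its root negates $x_v$ and preserves the law. It therefore suffices to prove $\Delta_K\le KM^{-c}$.

*Step 3: increments.* Write $\mathrm{TC}$ for the total correlation of all items of a tree. Let $S$ give the locations of the blocks of the first tree. We have $Kn\,\mathrm{TC}=I(\text{shuffles};X)+\Delta_K$, so the chain rule gives

$$\Delta_K-\Delta_{K-1}=n\,\mathrm{TC}-I(S;X).$$

For a tuple of items, let $W_A$ be the $n$-sample likelihood ratio of the joint law of the items in $A$ to their product law. Let $W$ be the ratio for the whole tuple. Call the tuple *regular* if $\log W_A\le n\mathrm{TC}(A)+(\epsilon/8)\log M$ for all $A$. By Bernstein's inequality, a true tuple is regular with probability at least $1-M^{-c}$.

Put $g=W1_{\rm regular}+M^{-1}$, evaluated at the first root and the selected blocks. For an independent copy $S'$ of $S$, the Donsker–Varadhan inequality gives

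$$I(S;X)\ge E\log g(S,X)-\log Eg(S',X).$$

By Cauchy–Schwarz, the first term is at least $n\mathrm{TC}-O(M^{-c/2}\log M)$.

For the second term, partition the items selected by $S'$ according to their trees of origin. A given partition has probability at most $\prod_AK^{-(|A|-1)}$. Given that partition,

$$E[W1_{\rm regular}]=E_{\text{true tuple}}\Big[1_{\rm regular}\prod_AW_A\Big]\le\prod_{|A|\ge2}e^{n\mathrm{TC}(A)}M^{\epsilon/8}.$$

If $K\ge M^{1-\epsilon/4}$, then (5) gives $Eg(S',X)\le1+O(M^{-\epsilon/8})$. The increments of $\Delta_K$ are thus polynomially small in this range, and they are always $O(\log M)$. Summing them proves the claim for $K\ge M^{1-\epsilon/8}$. ∎

**Proof of Lemma 3.** Put $\ell'=\ell+a+j_1$. For an $\mathcal F_\ell$-measurable vector $w$ at depth $\ell$, let $w^\downarrow$ copy each entry to the descendants at depth $\ell'$.

If $g$ is an odd field at depth $\ell'$, then $v\mapsto E[\sum_{i\text{ below }v}g_i\mid\mathcal F_\ell]$ is an odd field at depth $\ell$. Hence

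$$A_{\ell'}=\|\mathsf P_{\ell'}(\mathsf P_\ell\mathbf 1)^\downarrow\|.$$

Fix a large constant $D=D(\delta)$. Let $\Pi$ be the Euclidean projection onto the vectors $(p(H_v))_v$, where $p$ is an odd polynomial of degree at most $D$. It is self-adjoint and preserves odd fields, so it commutes with $\mathsf P_\ell$. With $w=(I-\Pi)\mathsf P_\ell\mathbf 1$, we obtain

$$A_{\ell'}\le d^{(a+j_1)/2}\|\Pi\mathbf 1\|+\|\mathsf P_{\ell'}w^\downarrow\|,\qquad\|w\|\le A_\ell.\tag{6}$$

*Step 1: the polynomial part.* Let $\psi_\alpha$ be the orthonormal Hermite polynomials on $\mathbb R^n$. For $1\le|\alpha|\le2D$, conditioning on the last common ancestor $u\wedge v$ gives

$$E\psi_\alpha(H_u)\psi_\alpha(H_v)=\rho^{|\alpha|\operatorname{dist}(u,v)}E\psi_\alpha(H_{u\wedge v})^2\le C\rho^{\operatorname{dist}(u,v)}.$$

The average of $\psi_\alpha(H_v)$ over depth $\ell$ therefore has second moment $O(\rho^{2\ell})$.

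Let $\bar\psi$ and $\Gamma$ be the empirical mean and second moment matrix of the odd $\psi_\alpha$ of degree at most $D$. Treating separately the case $\|\Gamma-I\|>1/2$, we have

$$|\Pi\mathbf 1|^2\le d^\ell\big(2|\bar\psi|^2+4\|\Gamma-I\|_F^2\big).$$

Each entry of $\Gamma-I$ is a bounded combination of the averages just estimated, and there are $n^{O(D)}=M^{o(1)}$ entries. Thus $\|\Pi\mathbf 1\|^2\le M^{o(1)}\lambda^\ell$.

*Step 2: pools.* Clipping preserves odd fields, so the entries of $\mathsf P_\ell\mathbf 1$ lie in $[-1,1]$ and $|w|^2\le M$. The event $\max_v|H_v|>\log M$ has probability $M^{-\omega(1)}$, and setting $w=0$ on it changes (6) by $o(1)$. Condition on $\mathcal F_\ell$ outside this event.

Divide the nodes of depth $\ell+a$ into $d^a$ *pools*, each containing one descendant of every node $v$ of depth $\ell$. Fix a pool. Its rows $\xi_v$ are independent, with laws $N(\rho^aH_v,(1-\rho^{2a})I)$.

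Apply a random signed permutation to the pool's descendants at depth $\ell'$. Let $\hat x_v$ be the conditional mean of the signed indicator of the descendants of member $v$, given $\xi$ and the shuffled rows. Put

$$B_{uv}(\xi)=E[\langle\hat x_u,\hat x_v\rangle\mid\xi].$$

In the shuffled coordinates, an odd field is a function of the shuffled rows and the rows outside the pool. Given $\mathcal F_{\ell+a}$, the latter are independent of the pool. By Cauchy–Schwarz, the projection of this pool's part of $w^\downarrow$ has squared norm at most $E\,w^TBw$.

The matrix $B$ has three properties:

- $0\preceq B\preceq d^{j_1}I$, by Jensen's inequality.
- It is equivariant under signed permutations of the $\xi_v$.
- Deleting other members cannot decrease $B_{vv}$, since this amounts to revealing their descendants.

*Step 3: making the members exchangeable.* Let $\phi$ be the standard normal density on $\mathbb R^n$. By Mehler's formula, $\xi_v$ has density

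$$\phi\sum_\alpha c_\alpha(v)\psi_\alpha,\qquad c_\alpha(v)=\rho^{a|\alpha|}\psi_\alpha(H_v).$$

With $r=\rho^a$, the same formula gives

$$\sum_{|\alpha|>D}c_\alpha(v)^2\le r^D(1-r^2)^{-n/2}e^{r|H_v|^2/(1+r)}\le2r^D.$$

Choose $D$ to make this at most $M^{-20}$.

Let $P=M^{o(1)}$ be the number of indices with $1\le|\alpha|\le D$. For each of them, clip $\psi_\alpha$ at $\pm\kappa$, where $\kappa=(\log M)^D$, and subtract its mean under $\phi$. The result $\tilde\psi_\alpha$ has the same parity, is bounded by $2\kappa$, and is within $M^{-\omega(1)}$ of $\psi_\alpha$ in $L^1(\phi)$.

Up to total variation $M^{-8}$ for the whole pool, we may therefore draw each $\xi_v$ independently as follows:

- With probability $1/2$ it has type $0$ and density $\phi$.
- With probability $\frac1{4P}\pm\kappa c_\alpha(v)$ it has type $(\alpha,\pm)$ and density $(1\pm\tilde\psi_\alpha/(2\kappa))\phi$.

These are valid probabilities because $\kappa|c_\alpha(v)|=o(1/P)$. Except with probability $M^{-\omega(1)}$, every type has at least $d^\ell/(8P)$ members. Condition on such types.

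For a diagonal entry $B_{vv}$, delete all members except $v$ and those of type $0$. The density of $\xi_v$ is at most $2\phi$, so Lemma 2 gives $EB_{vv}\le2M^{-c}$.

Each type with a symmetric density forms a *class*. Within such a class, the off-diagonal entries of $EB$ vanish.

For odd $|\alpha|$, negate both $\xi_v$ and $w_v$ for members of type $(\alpha,-)$, and merge them with type $(\alpha,+)$ into one class. Its $K_\alpha$ members are identically distributed. Its off-diagonal entries of $EB$ are thus equal, with absolute value at most $d^{j_1}/(K_\alpha-1)$. The quadratic form of $EB$ on this class is at most

$$2M^{-c}|w|^2+\frac{d^{j_1}}{K_\alpha-1}\big(|w|^2+S_\alpha^2\big),$$

where $S_\alpha$ is the sum of the weights in the class. Over the random types, $S_\alpha$ is a sum of independent terms with variance at most $|w|^2$. Its mean is $2\kappa\sum_vw_vc_\alpha(v)=0$, because $\Pi w=0$.

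Cauchy–Schwarz over the at most $2P+1$ classes now gives

$$E[w^TBw\mid\mathcal F_\ell]\le M^{-\min(c,1/2)+o(1)}|w|^2.$$

The exponent does not depend on $\delta$. Add the $d^a\le M^\delta$ pools by the triangle inequality and substitute in (6). ∎

**Proof of Theorem 1(a).** Take $c$ from Lemma 3 and put $m=\lceil1/c\rceil$. Let $\delta<c/2$ satisfy $m\delta<\epsilon/10$. Apply the lemma $m$ times, ending at depth $L-1$ and starting from the trivial bound $A_\ell\le M^{1/2}$. This gives $A_{L-1}\le M^{\delta+o(1)}\lambda^{L/2}$.

Since $\delta$ can be arbitrarily small and $\rho^2\lambda=d\rho^4$, Lemma 1 completes the proof. ∎

### S3. The upper bound at the threshold

We use the standard Bayesian (Nishimori) identity: given the data, $T$ and $T'$ are independent and have the same law.

**Consequences of tracking.** Leaves are always matched. Distinct nodes of one height have disjoint supports, so they cannot be matched to the same true node.

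Suppose that a node and its child are both matched. The child agrees with the two matches on at least $3/4$ and $7/8$ of its support, so the matches agree somewhere. The child's match is therefore a child of the parent's match, with the same sign. In particular, $x'_w$ agrees with its match at every leaf whose path to $w$ contains only matched nodes.

Now suppose that the tracking bound holds at $w$ and all its descendants. For $i\ge k$, at most $Fd^{i-k}$ unmatched nodes lie $i$ generations below $w$. Hence the fraction of the leaves of $w$ lying under an unmatched node at least $a$ generations below $w$ is at most

$$F(d^{-a}+Ld^{-k}).\tag{7}$$

Call $w$ *clean* if it has no unmatched node within $b$ generations, itself included. For large $L$, a clean node of height $i$ is within $\ell_1$ distance $3Fd^{i-b}$ of its match.

At most $k$ unclean nodes can be reached from $w$ by descending through unclean nodes. Indeed, such a path of length $F(b+1)$ would give $F+1$ distinct unmatched nodes within $k$ generations. Each reachable node therefore lies at most $b$ generations above one of at most $F$ unmatched nodes.

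**Proof of Lemma 4.** We choose the constants in the order $\zeta,F_0,q_0,F$. The length $k$ affects only factors $M^{o(1)}$.

Call a node of height $i+1$ *typical* if the empirical second moment matrix of its children's scores is entrywise within $\zeta$ of the equicorrelation matrix with parameter $r_i$. Its own score then has empirical second moment at least $1-d\zeta$. Take $2d\zeta\le c_0/4$.

*Step 1: few nodes are atypical.* There are $M^{1+o(1)}$ ways to choose a node and $F_0+1$ descendants within $3k$ generations. For large $F_0$, Property 3(ii)–(iii) shows that a given choice is entirely atypical in $T$ with probability at most $M^{-4}$.

The same holds for $T'$ by the Bayesian identity. Outside an event of probability $M^{-2}$, no node of $T'$ has more than $F_0$ atypical nodes within $3k$ generations.

*Step 2: plausible patterns have few sources.* Fix $T$. A *pattern* is a rooted tree with at most $k^3$ nodes, in which each internal node has $d$ children. Its nodes have heights that decrease by one along each edge. Each terminal node carries a vector $\pm x_v$ for a true node $v$ of that height. Each internal node carries the sum of its children's vectors. Scores are normalized by $\sigma_i$, as before.

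A pattern is *plausible* if all but $F_0$ of its internal nodes are typical with tolerance $2\zeta$. Join two terminal nodes when their true nodes are within tree distance $b$, and call the connected components *sources*.

To specify a pattern, choose its shape, signs and height, a spanning forest of the sources, one true node per source, and a displacement along each forest edge. The number of patterns with $q$ sources is therefore at most $M^qe^{O(k^4)}=M^{q+o(1)}$.

Fix such a pattern. For one sample, the vector of terminal scores is $\beta y+\Sigma^{1/2}g$, where $g$ is standard normal and $|\beta_v|\le\rho^{\operatorname{depth}(v)}$. Set $\beta_v=0$ at depths above $b/2$, and replace $\Sigma$ by its block diagonal part $\Sigma_0$ over the sources. Then

$$\|\Sigma^{1/2}-\Sigma_0^{1/2}\|\le\|\Sigma-\Sigma_0\|^{1/2}\le(Ck^3\rho^b)^{1/2}.$$

Internal scores are combinations of terminal scores with coefficients at most one. Except with probability $e^{-L^3}$, this modification changes all scores by $o(1)$, so a plausible pattern stays plausible with tolerance $3\zeta$.

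The sources are now independent, and at most one of them involves $y$. Apply one uniform rotation of $\mathbb R^n$ to all sample vectors. This preserves empirical moments, and makes the sources independent and individually rotation invariant.

Process the internal nodes from the bottom up, starting with each source as a separate cluster. At each node, merge the clusters containing its children. Suppose that a node merges $e\ge2$ clusters, containing $d_1,\dots,d_e$ of its children.

Condition on the Gram matrices within the clusters. These determine all earlier typicality events, and the clusters remain independently and uniformly rotated. The empirical moment matrix $G$ of the children thus has the law of a normalized standard Wishart matrix given its diagonal blocks $G_1,\dots,G_e$. Dividing Wishart densities bounds its conditional density by

$$n^{O(1)}\Big(\det G\Big/\prod_l\det G_l\Big)^{n/2}$$

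on compact sets of positive definite matrices. By (2),

$$\mathrm{TC}_d(r_i)-\sum_l\mathrm{TC}_{d_l}(r_i)\ge(e-1)J_*.$$

For small enough $\zeta$, the conditional probability that the node is typical is therefore at most

$$e^{-n(e-1)(J_*-C\zeta)}\le M^{-(1+\epsilon/4)(e-1)}.$$

The numbers $e-1$ add up to $q-1$, and the exceptional nodes account for at most $F_0d$ of this sum. There are $M^{o(1)}$ choices of exceptional nodes. The expected number of plausible patterns with $q$ sources is at most

$$M^{q+o(1)}\big(M^{-(1+\epsilon/4)(q-1-F_0d)}+e^{-L^3}\big).$$

Sum over $q_0<q\le k^3$ for a large constant $q_0$. Outside an event of probability $M^{-2}$, every plausible pattern has at most $q_0$ sources.

*Step 3: few sources cannot hide many deficient nodes.* Put $m=F+1-F_0$. Consider a pattern with at most $q_0$ sources, together with $m$ of its nodes whose scores have variances at most $1-c_0/2$ and covariance norm at most $2C_0m^{(1+\gamma)/2}$. There are at most $M^{q_0+o(1)}$ such choices.

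By Property 3(iii), the probability that all $m$ empirical second moments reach $1-c_0/4$ is at most $M^{-q_0-3}$ when $F$ is large. Outside an event of probability $M^{-2}$, this happens for no choice.

*Step 4: conclusion.* Exclude the three events, and assume stability up to height $j$. Suppose that tracking fails at some node of height at most $j+\lfloor b/4\rfloor$. Choose such a node $w$ of least height, and $F+1$ unmatched nodes within $k$ generations below it.

Take the paths from $w$ to these nodes, and repeatedly add unclean children. Declare all these nodes internal, and their remaining children terminal. By minimality and the consequences of tracking, this tree has $O(k^2)\le k^3$ nodes and depth at most $3k$. Its terminal nodes are clean. Replacing them by their matches gives a pattern.

A terminal node of height at most $j$ has scores within $\sqrt\eta L$ of those of its match, by stability. For a terminal node of height $i>j$, its descendants of height $j$ are matched bijectively to those of its match, with the same sign. Each is within $3Fd^{i-b}\le\eta d^j$ of its own match. Its score error in each sample is thus at most

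$$d^{i-j}\frac{\sigma_j}{\sigma_i}\sqrt\eta L\le d^{-b/8}L.$$

All scores of the pattern are consequently within $k^3d^{-b/8}L=o(1)$ of the corresponding scores in $T'$. By Step 1 the pattern is plausible, and by Step 2 it has at most $q_0$ sources.

At least $m$ of the chosen unmatched nodes are typical, so their pattern scores have empirical second moments at least $1-c_0/4$. On the other hand, a pattern vector of height $i$ differs from the vector in $T'$ by at most $3Fd^{i-b}$ in $\ell_1$ and $k^3+1$ in $\ell_\infty$. By (4), the difference has $R$-norm $o(\sigma_i)$. Property 3(i)–(ii) then shows that these $m$ nodes satisfy the conditions of Step 3, a contradiction. ∎

**Proof of Lemma 5.** Fix a sample $t$. Using independent randomness, draw $T''$ from the posterior given the other $n-1$ samples. The pair $(T,T'')$ is exchangeable, so $T$ tracks $T''$ up to height $j$ with probability at least $1-p$.

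Let $\mathcal S$ be the set of signed sums of at most $dk$ vectors of $T''$, so that $|\mathcal S|\le M^{O(k)}$. On the tracking event, a true node of height $i\le j$ splits into at most $dk$ clean nodes. Adding their matches gives an element of $\mathcal S$ within $\ell_1$ distance $\eta d^i$ of its vector.

Let $\mathcal E(T)$ be the event that, for every node $v$ of height $i$ and every $z\in\mathcal S$,

$$\|x_v-z\|_1\le2\eta d^i\quad\Longrightarrow\quad|\langle x_v-z,f^t\rangle|\le\tfrac12\sqrt\eta L\sigma_i .$$

Given $T$, the sample $f^t$ is independent of $T''$. By (4), each of these inner products is sub-Gaussian with variance proxy $Ck\eta\sigma_i^2$. Hence $\mathcal E(T)$ fails with probability at most $e^{O(kL)-cL^2/k}\le M^{-2}/2$.

Since $T''$ is a randomized function of the data, the Bayesian identity gives the same bound for $\mathcal E(T')$.

Suppose that $x'_w$ is within $\eta d^i$ of $\pm x_v$. Choose $z\in\mathcal S$ within $\eta d^i$ of the latter, and apply both events to $z$. This proves stability for sample $t$. A union bound over $t$ completes the proof. ∎

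**Proof of Theorem 1(b).** Algorithm 1 is equivariant when ties are broken at random, so it suffices to consider a random hierarchy.

Tracking up to height zero always holds. Start from $\lceil(1+\epsilon/2)N^*\rceil$ samples and apply Lemmas 5 and 4 alternately. Each round adds one sample, gains $\lfloor b/4\rfloor$ generations, and changes the failure bound from $p$ to $np+(n+3)M^{-2}$. There are $O(L/b)$ rounds, and $n^{O(L/b)}=M^{o(1)}$. So the hierarchy drawn in Algorithm 1 tracks $T$ up to height $L$ with probability $1-o(1)$.

Apply (7) at the root. Some candidate in Step 2 agrees with $s$ on all but $o(M)$ coordinates, and thus has variance $(1-o(1))M\Lambda_L$.

There are at most $2^{\sqrt L}$ candidates and $\Omega(L)$ unused samples. By Bernstein's inequality, all candidate variances are estimated with relative error $o(1)$, with probability tending to one. The chosen $\hat w$ then also has variance $(1-o(1))M\Lambda_L$. Since $|\hat w|^2=M$, the spectral gap places it within $o(\sqrt M)$ of $s$ or $-s$. Now (★) applies. ∎

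### S4. Power iteration

**Proof of Theorem 1(c).** The condition $d\rho^4>1$ means $\lambda^2>d$. The eigenvalues in S1 then give

$$\operatorname{tr}R^2\le C\sum_{j\le L}\lambda^{2j}d^{L-j}\le C\Lambda_L^2 .$$

Every linear function of $f$ has kurtosis at most three. For the second moment matrix $\hat R$ of a batch of $m$ samples and a fixed $w$, Cauchy–Schwarz in an eigenbasis of $R$ gives

$$E\|(\hat R-R)w\|_R^2\le\frac1mE\big[(f^TRf)\langle f,w\rangle^2\big]\le\frac3m\operatorname{tr}(R^2)\,\|w\|_R^2 .$$

Divide each update by $\Lambda_L$, which does not change the classifier. The errors of successive batches are martingale differences, and $R/\Lambda_L$ is a contraction. Hence

$$E\big[\|\hat w-(R/\Lambda_L)^Bf^1\|_R^2\ \big|\ f^1\big]\le\big((1+C/m)^B-1\big)\|f^1\|_R^2 .$$

Let $w_0=\langle s,f^1\rangle s/M$. The spectral gap gives

$$\|(R/\Lambda_L)^Bf^1-w_0\|_R\le\lambda^{-B}\|f^1\|_R .$$

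We have $B\to\infty$, $B/m\to0$ and $E\|f^1\|_R^2=\operatorname{tr}R^2$. Therefore $\|\hat w-w_0\|_R=o_P(\Lambda_L)$.

Finally, $\|w_0\|_R=\Lambda_L|Z_{\rm root}|$, evaluated on the first sample, and $Z_{\rm root}$ has a bounded density. Thus $\|\hat w-w_0\|_R/\|w_0\|_R\to0$ in probability, and (★) applies. ∎
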